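\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{On Exact Recovery in Real Robust Phase Retrieval:\\
A Short Proof by Euclidean Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aravkin, Burke and He proved that minimizing the $\ell_1$ norm of the residual
recovers a real signal, up to sign, from the magnitudes or squared magnitudes of
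Gaussian measurements, even when a small constant fraction of them is corrupted
arbitrarily. They also proved that both objectives are sharp. We give a short,
self-contained proof with explicit constants. It uses one linear fact: on the
range of the coding matrix, the $\ell_1$ norm is at least $\frac34\sqrt m$ times
the Euclidean norm. Since $\frac34>\frac1{\sqrt2}$, both recovery theorems follow
from the Cauchy--Schwarz inequality. The linear fact need only be checked at the
vertices of a polytope, where it reduces to the integral of $e^{-4|t|/3}$.
\end{abstract}

\section{Introduction}
In real phase retrieval one seeks a vector $x_*\in\R^n$ given the numbers
\[
 b_i=|\ip{a_i}{x_*}|^p,\qquad 1\le i\le m,
\]
where $p\in\{1,2\}$ and the $a_i$ are the rows of a known matrix
$A\in\R^{m\times n}$. The data determine $x_*$ at best up to sign. If some of the
$b_i$ may be grossly wrong, it is natural to imitate the $\ell_1$ decoder of
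Cand\`es and Tao \cite{CT} and solve
\begin{equation}\label{eq:problem}
 \min_x\ f_p(x):=\norm{\,|Ax|^p-b\,}_1 .
\end{equation}
The standard model for $A$ is
\[
 \mathrm{G}:\qquad A\text{ has independent }N(0,1)\text{ entries.}
\]

For $p=2$, Duchi and Ruan \cite{DR} and Charisopoulos et al.\ \cite{Ch} showed
that \eqref{eq:problem} tolerates a constant fraction of errors whose positions
are independent of $A$. Hand \cite{Hand} had earlier proved such a result for the
semidefinite relaxation. Aravkin, Burke and He \cite{ABH} treated both values of
$p$ and all error positions at once. Their main result
\cite[Theorems 3.2 and 5.2, with Lemmas 4.2 and 4.8]{ABH} provides universal
constants $c_0,c_1,C,s>0$ such that, under G and for $m\ge c_0n$, with probability
at least $1-Ce^{-c_1m}$ all pairs $(x_*,b)$ satisfy
\begin{equation}\label{eq:main}
 \norm{\,|Ax_*|^p-b\,}_0\le sm
 \quad\Longrightarrow\quad
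 \argmin f_p=\{x_*,-x_*\}\ \text{ and $f_p$ is sharp.}
\end{equation}
(Sharpness of $f_2$ tacitly requires $x_*\ne0$; see Section \ref{sec:sharp}.)
Huang, Li and Xu \cite{HLX} later found, by a finer analysis, the thresholds for
$s$ when $m/n$ is large: about $0.2043$ for $p=1$ and $0.1185$ for $p=2$.

\medskip\noindent{\bf Contributions.}
We prove \eqref{eq:main}, for $p=1$ and $p=2$ on the same event, with
\[
 m\ge1000\,n,\qquad s=\tfrac1{1000},\qquad
 \text{probability at least }1-e^{-m/250}
\]
(Theorems \ref{thm:main} and \ref{thm:sharp}). We also obtain the Absolute Range
Property of \cite{ABH}, the error bound that accompanies it, and the agreement of
the $\ell_1$ and $\ell_0$ problems. What is new is the proof. Its only
probabilistic tools are Markov's inequality and one union bound, and they are
applied to a statement about the linear map $u\mapsto Au$. The loss of signs and
the outliers are handled deterministically. No result from the references is used
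without proof.

Section \ref{sec:road} defines the two matrix properties involved and outlines the
argument. Section \ref{sec:global} recalls why the Absolute Range Property yields
global minimizers. Section \ref{sec:G}, which contains the new argument, derives
that property from G. Section \ref{sec:sharp} deduces sharpness, and Section
\ref{sec:end} compares the proof with earlier ones.

\subsection{Notation}
We write $\norm z$, $\norm z_1$ and $\norm z_0$ for the Euclidean norm, the
$\ell_1$ norm and the number of nonzero entries of $z$. Absolute values and powers
of vectors are taken entrywise. For $T\subseteq[m]:=\{1,\dots,m\}$, the vector
$z_T$ agrees with $z$ on $T$ and vanishes off $T$. Put
\[
 \Delta_T(z):=\norm{z_{T^c}}_1-\norm{z_T}_1=\norm z_1-2\norm{z_T}_1 .
\]
The residual is $r(x):=|Ax|^p-b$, and
$\sigma_L^p(x):=\min_{|T|\le L}\norm{r(x)_{T^c}}_1$. Thus $\sigma_L^p(x)=0$ exactly
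when $\norm{r(x)}_0\le L$. We call $A$ \emph{generic} if $m\ge n$ and any $n$ of its
rows are linearly independent. Under G with $m\ge n$, this holds almost surely.

\section{The Roadmap}\label{sec:road}
In compressed sensing, exact recovery is governed by the Null Space Property,
which is usually derived from a restricted isometry. Its counterpart for
\eqref{eq:problem} is the following.

\begin{definition}[$p$-Absolute Range Property ($p$-ARP) \cite{ABH}]
The matrix $A$ has $p$-ARP of order $L$ for $\psi\in(0,1)$ if
$\norm{d_T}_1\le\psi\norm{d_{T^c}}_1$ whenever $|T|\le L$ and $d=|Ax|^p-|Ay|^p$
with $x,y\in\R^n$. Equivalently,
\begin{equation}\label{eq:arp}
 \Delta_T(d)\ge\gamma\norm d_1,\qquad\text{where }\gamma:=\frac{1-\psi}{1+\psi}.
\end{equation}
\end{definition}

In \cite{ABH}, $p$-ARP is reached through a nonlinear analogue of restricted
isometry, the Absolute Growth Property ($p$-AGP), and verifying that property
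takes most of the work. Compressed sensing has a second route to the Null Space
Property, due to Kashin and Temlyakov \cite{KT} and Zhang \cite{Zh}. It uses only a
comparison of the $\ell_1$ and Euclidean norms on a subspace. We adapt that route.

\begin{definition}[Euclidean Section Property (ESP)]
Define a norm on $\R^n$ by
\[
 N(u):=\max\Bigl\{\norm{Au},\ \tfrac12\sqrt m\,\norm u\Bigr\}.
\]
The matrix $A$ has ESP with constant $\kappa\in(0,1]$ if
\begin{equation}\label{eq:esp}
 \norm{Au}_1\ge\kappa\sqrt m\,N(u)\qquad\forall\,u\in\R^n.
\end{equation}
\end{definition}

The first term in $N$ is the essential one. The second is there to give a
sharpness constant that does not depend on the dimension.

For linear decoding, every $\kappa>0$ allows some fraction of errors. For phase
retrieval the value of $\kappa$ matters.

\begin{example}
Let $n=2$ and $m=2k$, and let $A$ have $k$ rows $(1,0)$ and $k$ rows $(0,1)$. Then
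$\norm{Au}_1\ge k\norm u$ and $N(u)=\sqrt k\norm u$, so ESP holds with
$\kappa=1/\sqrt2$. Yet the signals $(1,1)$ and $(1,-1)$ give the same data.
\end{example}

Our main observation is that every $\kappa>1/\sqrt2$ suffices. For such $\kappa$,
each nonzero vector $|Au|$ makes an angle of less than $45^\circ$ with
$(1,\dots,1)$. Any two of these vectors therefore overlap substantially, and the
overlap of $|A(x-y)|$ and $|A(x+y)|$ is what separates the data of $x$ from those
of $y$. The program is the same for both values of $p$:
\[
 \mathrm G
 \ \overset{\text{Lem.~\ref{lem:gauss}}}{\Longrightarrow}\
 \text{ESP with }\kappa=\tfrac34
 \ \overset{\text{Lem.~\ref{lem:key}}}{\Longrightarrow}\
 p\text{-ARP}
 \ \overset{\text{Thm.~\ref{thm:arp}}}{\Longrightarrow}\
 \pm x_*\text{ minimize }f_p .
\]

\section{Global minimization under $p$-ARP}\label{sec:global}
This step is the usual null space argument, as in \cite[Section 3]{ABH}. We include
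it to keep the proof complete.

\begin{lemma}\label{lem:tri}
For all $x,y\in\R^n$ and $T\subseteq[m]$,
\[
 \Delta_T\bigl(|Ax|^p-|Ay|^p\bigr)\le f_p(x)-f_p(y)+2\norm{r(y)_{T^c}}_1 .
\]
\end{lemma}
\begin{proof}
Let $d=|Ax|^p-|Ay|^p=r(x)-r(y)$. Sum the inequalities
$|r_i(x)|-|r_i(y)|\ge-|d_i|$ over $i\in T$ and
$|r_i(x)|-|r_i(y)|\ge|d_i|-2|r_i(y)|$ over $i\notin T$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.2]{ABH}}]\label{thm:arp}
Let $A$ have $p$-ARP of order $L$ for $\psi$, and let $\norm{r(x_*)}_0\le L$. Then
$\argmin f_p=\{x:|Ax|=|Ax_*|\}$, and
\begin{equation}\label{eq:err}
 \norm{\,|Ax|^p-|Ax_*|^p}_1\le\frac{2(1+\psi)}{1-\psi}\,\sigma_L^p(x)
 \qquad\forall\,x\in\R^n.
\end{equation}
If in addition $m\ge2n-1$ and $A$ is generic, as it almost surely is under G, then
$\argmin f_p=\{x_*,-x_*\}$.
\end{theorem}
\begin{proof}
By \eqref{eq:arp} and Lemma \ref{lem:tri},
\[
 \gamma\norm{\,|Ax|^p-|Ay|^p}_1\le f_p(x)-f_p(y)+2\sigma_L^p(y).
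\]
Taking $y=x_*$, where $\sigma_L^p$ vanishes, identifies $\argmin f_p$. Applying the
inequality to the pair $(x_*,x)$ and using $f_p(x_*)\le f_p(x)$ gives
\eqref{eq:err}. For the last claim we argue as in \cite{BCE}. If $|Ax|=|Ax_*|$,
each row is orthogonal to $x-x_*$ or to $x+x_*$. As $m\ge2n-1$, one of these two
vectors is orthogonal to $n$ rows, and so is zero.
\end{proof}

The condition $m\ge2n-1$ does not by itself give any robustness. If $A$ is generic
and $m=2n-1$, take nonzero $u$ and $v$ orthogonal to disjoint sets of $n-1$ rows.
The data of $v+u$ and $v-u$ then differ in a single entry.

\section{Assumption G $\Longrightarrow$ ESP $\Longrightarrow$ $p$-ARP}\label{sec:G}

\subsection{From G to ESP}
That random subspaces of $\ell_1^m$ of small proportional dimension are nearly
Euclidean is classical \cite{FLM,Ka}; compare also \cite[Lemma 4.3]{ABH}. We prove
the version we need directly. The first step is a reduction to finitely many
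directions, with no loss in the constant.

\begin{lemma}\label{lem:vertex}
Let $A$ be generic. For each $S\subseteq[m]$ with $|S|=n-1$, let $u_S$ be the unit
vector, unique up to sign, orthogonal to all $a_i$ with $i\in S$. If the inequality
in \eqref{eq:esp} holds at every $u_S$, then it holds on all of $\R^n$.
\end{lemma}
\begin{proof}
The set $P=\{u:\norm{Au}_1\le1\}$ is a bounded polytope, so the convex function $N$
attains its maximum over $P$ at a vertex $w$. Let $Z=\{i:\ip{a_i}w=0\}$. If
$|Z|\le n-2$, the homogeneous equations
\[
 \ip{a_i}h=0\quad(i\in Z),\qquad
 \sum_{i\notin Z}\sgn(\ip{a_i}w)\ip{a_i}h=0
\]
number at most $n-1$, so they have a solution $h\ne0$. Then
$\norm{A(w\pm th)}_1=\norm{Aw}_1$ for small $t>0$, which is impossible at a vertex.
Hence $|Z|\ge n-1$, and $w$ is a multiple of some $u_S$. For every $u\in P$ it
follows that
\[
 \kappa\sqrt m\,N(u)\le\kappa\sqrt m\,N(w)\le\norm{Aw}_1\le1 .
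\]
By homogeneity, this is \eqref{eq:esp}.
\end{proof}

\begin{lemma}[Assumption G $\Longrightarrow$ ESP]\label{lem:gauss}
Assume G and $m\ge1000n$. With probability at least $1-e^{-m/250}$, the matrix $A$
is generic and has ESP with $\kappa=3/4$.
\end{lemma}
\begin{proof}
Fix $S$. The vector $u_S$ depends only on the rows indexed by $S$. Hence $Au_S$
vanishes on $S$, and its other entries form a standard Gaussian vector
$g\in\R^{m-n+1}$. We have $\norm{Au_S}_1=\norm g_1$ and
\[
 \sqrt m\,N(u_S)=\max\Bigl\{\sqrt m\norm g,\ \frac m2\Bigr\}
 \le\frac{m+\norm g^2}2 .
\]
By Markov's inequality, the probability that \eqref{eq:esp} fails at $u_S$ is
therefore at most
\[
 \mathbb E\exp\Bigl(\frac{m+\norm g^2}2-\frac43\norm g_1\Bigr)
 =e^{m/2}\Bigl(\frac1{\sqrt{2\pi}}\int_\R e^{-4|t|/3}\,dt\Bigr)^{m-n+1}
 =\Bigl(\frac{9e}{8\pi}\Bigr)^{\frac m2}\Bigl(\frac{8\pi}9\Bigr)^{\frac{n-1}2}.
\]
This is at most $2^ne^{-m/75}$, because $9e/(8\pi)<0.9735<e^{-2/75}$ and
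$8\pi/9<4$. There are $\binom m{n-1}\le(em/n)^n$ sets $S$. By Lemma
\ref{lem:vertex}, ESP fails with probability at most
\[
 (2em/n)^n\,e^{-m/75}\le e^{9m/1000-m/75}\le e^{-m/250}.
\]
Here we used that $t^{-1}\log(2et)$ decreases for $t\ge1$ and is less than $9/1000$
at $t=1000$.
\end{proof}

\subsection{From ESP to $p$-ARP, for $p=2$ and $p=1$}
The rest of the argument is deterministic. For $x,y\in\R^n$, set
\[
 B_2(x,y):=N(x-y)\,N(x+y),\qquad
 B_1(x,y):=\sqrt m\,\min\{N(x-y),\,N(x+y)\}.
\]

\begin{lemma}[ESP $\Longrightarrow$ $p$-ARP]\label{lem:key}
Let $A$ have ESP with constant $\kappa$, and let $s,\gamma>0$ satisfy
$2\kappa-2\sqrt s\ge\sqrt2+\gamma$. Then for $p\in\{1,2\}$, all $x,y\in\R^n$ and
all $T$ with $|T|\le sm$, the vector $d=|Ax|^p-|Ay|^p$ satisfies
\begin{equation}\label{eq:key}
 \Delta_T(d)\ \ge\ \gamma B_p(x,y)\ \ge\ \gamma\norm d_1 .
\end{equation}
\end{lemma}
\begin{proof}
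All three terms vanish if $x=\pm y$, and none changes when $y$ is replaced by $-y$.
So assume $0<\lambda:=N(x-y)\le\nu:=N(x+y)$, and put
\[
 \alpha:=|A(x-y)|/\lambda,\qquad\beta:=|A(x+y)|/\nu .
\]
These nonnegative vectors have Euclidean norm at most $1$ and, by ESP, $\ell_1$
norm at least $\kappa\sqrt m$. Also $\norm{\alpha_T}_1\le\sqrt{sm}$ by
Cauchy--Schwarz. Thus
\begin{equation}\label{eq:sum}
 \norm\alpha_1+\norm\beta_1-2\norm{\alpha_T}_1\ge(\sqrt2+\gamma)\sqrt m .
\end{equation}

\emph{Case $p=2$.} Factoring the difference of squares gives
$|d_i|=\lambda\nu\,\alpha_i\beta_i$. Hence $\norm d_1\le\lambda\nu=B_2$ and
$\Delta_T(d)=B_2\ip{\alpha'}\beta$, where $\alpha':=\alpha-2\alpha_T$ is $\alpha$
with its signs reversed on $T$. The entries of $\alpha'+\beta$ sum to the left side
of \eqref{eq:sum}. So Cauchy--Schwarz gives
\[
 2+2\ip{\alpha'}\beta\ \ge\ \norm{\alpha'+\beta}^2\ \ge\ (\sqrt2+\gamma)^2
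 \ \ge\ 2+2\gamma ,
\]
and $\Delta_T(d)\ge\gamma B_2$.

\emph{Case $p=1$.} For real $\xi,\eta$ we have
$\bigl||\xi|-|\eta|\bigr|=\min\{|\xi-\eta|,|\xi+\eta|\}$. Hence
$|d_i|=\min\{\lambda\alpha_i,\nu\beta_i\}$, and
\[
 \lambda\bigl(\alpha_i+\beta_i-\max\{\alpha_i,\beta_i\}\bigr)
 \le|d_i|\le\lambda\alpha_i .
\]
In particular $\norm d_1\le\lambda\sqrt m=B_1$. By Cauchy--Schwarz,
$\sum_i\max\{\alpha_i,\beta_i\}\le\sqrt m\,(\norm\alpha^2+\norm\beta^2)^{1/2}
\le\sqrt{2m}$. With \eqref{eq:sum} this gives
\[
 \Delta_T(d)\ge\lambda\bigl(\norm\alpha_1+\norm\beta_1-\sqrt{2m}
 -2\norm{\alpha_T}_1\bigr)\ge\gamma\lambda\sqrt m=\gamma B_1 .\qedhere
\]
\end{proof}

The recovery theorem now follows.

\begin{theorem}\label{thm:main}
Assume G and $m\ge1000n$, and put $L=m/1000$. On an event of probability at least
$1-e^{-m/250}$, the following hold for both $p=1$ and $p=2$.
\begin{enumerate}
\item[(a)] $A$ has $p$-ARP of order $L$ for $\psi=49/51$.
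\item[(b)] For all $x_*\in\R^n$ and $b\in\R^m$ with $\norm{\,|Ax_*|^p-b\,}_0\le L$,
the bound \eqref{eq:err} holds, and
\[
 \argmin_x f_p(x)=\{x_*,-x_*\}=\argmin_x\norm{\,|Ax|^p-b\,}_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the event of Lemma \ref{lem:gauss}. Since
$\frac32-\frac2{\sqrt{1000}}>1.436>\sqrt2+\frac1{50}$, Lemma \ref{lem:key} applies
with $s=1/1000$ and $\gamma=1/50$. By \eqref{eq:arp}, this proves (a). Theorem
\ref{thm:arp} then gives \eqref{eq:err} and the first equality in (b). Finally, if
$\norm{r(x)}_0\le\norm{r(x_*)}_0$, the first equality also applies with $x$ in
place of $x_*$, and so $x=\pm x_*$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
The first inequality in \eqref{eq:key} also controls the growth of $f_p$ away from
its minimizers.

\begin{definition}[\cite{BF}]
A function $f:\R^n\to\R$ with nonempty set of minimizers $\mathcal X$ is
\emph{sharp with constant $\mu>0$} if $f(x)-\min f\ge\mu\dist(x,\mathcal X)$ for all
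$x$.
\end{definition}

\begin{theorem}\label{thm:sharp}
On the event of Theorem \ref{thm:main}, let $\norm{\,|Ax_*|^p-b\,}_0\le m/1000$.
Then, for all $x\in\R^n$,
\[
 \frac{f_p(x)-f_p(x_*)}m\ \ge\
 \begin{cases}
 \frac1{100}\min\{\norm{x-x_*},\norm{x+x_*}\},&p=1,\\[3pt]
 \frac1{200}\norm{x-x_*}\,\norm{x+x_*},&p=2.
 \end{cases}
\]
Hence $f_1/m$ is sharp with constant $1/100$ and, if $x_*\ne0$, $f_2/m$ is sharp
with constant $\norm{x_*}/200$.
\end{theorem}
\begin{proof}
Let $T$ be the support of $r(x_*)$. Lemmas \ref{lem:tri} and \ref{lem:key} give
$f_p(x)-f_p(x_*)\ge B_p(x,x_*)/50$. Now use $N(u)\ge\frac12\sqrt m\norm u$. For the
last claim, note that the larger of $\norm{x-x_*}$ and $\norm{x+x_*}$ is at least
$\norm{x_*}$.
\end{proof}

The restriction $x_*\ne0$ for $p=2$ cannot be removed, since
$f_2(x)-f_2(0)\le\norm{Ax}^2$. It is implicit in \cite[Theorem 5.2]{ABH}, whose
proof also yields a constant proportional to $\norm{x_*}$.

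\section{Concluding Remarks}\label{sec:end}
The earlier proofs estimate a nonlinear random quantity uniformly over pairs of
vectors or over rank-two matrices. For $p=2$, the proof in \cite{ABH} imports the
rank-two isometry of Chen and Cand\`es \cite{CC}. For $p=1$ it adds four technical
lemmas, which involve two net arguments and a bound read from a numerical plot.
Both cases end with a union bound over the error positions. Duchi and Ruan
\cite{DR}, for $p=2$, combine a uniform small-ball estimate with operator norm
bounds, and covering all error positions that way takes a further union bound. Hand
\cite{Hand} uses $\ell_1$ isometry bounds, a dual certificate and a net. Huang, Li
and Xu \cite{HLX} use the exact densities of $\bigl||X|-|Y|\bigr|$ and $|XY|$ for
correlated Gaussians, together with an inequality of Dvoretzky--Kiefer--Wolfowitz
type.

For the purpose of proving \eqref{eq:main}, Lemmas \ref{lem:vertex}--\ref{lem:key}
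replace these tools. They need no net, no empirical process theorem, no singular
value estimate and no union bound over $T$. The Absolute Growth Property is bypassed
and not reproved. As in \cite{ABH}, the resulting fraction $s$ is a small universal
constant. The method does not reach the thresholds of \cite{HLX}, since Lemma
\ref{lem:key} requires $\sqrt s<\kappa-1/\sqrt2$, and under G the law of large
numbers limits $\kappa$ to $\sqrt{2/\pi}+o(1)$.

Several ingredients are borrowed. Passing to $x-y$ and $x+y$ is standard; see
\cite{EM} for the product formula and \cite[Theorem 3.4]{FOPT} for the minimum
formula and its link with almost disjoint pairs. The overlap argument is a
Euclidean version of the fact that two sets of more than half the rows must meet,
which appears in probabilistic form in \cite[Example 1]{DR}. Bounding
$\norm{\alpha_T}_1$ by Cauchy--Schwarz is the device of \cite{KT,Zh}. The
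description of the vertices in Lemma \ref{lem:vertex} is familiar from $\ell_1$
regression \cite{BS}. A union bound over the few samples that determine a solution
is the sample compression argument of Littlestone and Warmuth; see \cite{FW}. The
integral in Lemma \ref{lem:gauss} is a Gaussian form of the computation of the
volume ratio of the $\ell_1$ ball, which underlies Szarek's proof \cite{Sz} of
Kashin's theorem. We have not found in the literature the implication of Lemma
\ref{lem:key}, or this combination of the last three ideas as a proof of Lemma
\ref{lem:gauss}.

\end{document}
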